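\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\bf How Often Must the State Be Measured?\\ Mean-Square Stabilization of Linear It\^o Systems\\ and Predictive Control from Sparse Samples}
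\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a linear stochastic differential equation can be stabilized in mean square from arbitrarily sparse measurements, if nothing is observed between them. The coefficients are constant, the noise may depend on the state and on the control, the samples of the state are exact, and the control is unconstrained.

The answer is given by one exponent $\gamma_*$, defined through subspace conditions, eigenvalues and linear matrix inequalities. In dimension $n$, every mean-square growth bound $e^{\gamma t}$ with $\gamma>\gamma_*$ is achieved with at most $2^{n-1}$ unevenly spaced measurements per period, however long the period. Every bound with $\gamma<\gamma_*$ requires a positive worst-case measurement rate, even for nonlinear controllers that choose their sampling times adaptively. Hence an $L^2$-stabilizable system can be stabilized at arbitrarily low measurement rates if and only if $\gamma_*\le0$. We also obtain a Kalman-type criterion for approximate null controllability with a bounded number of measurements.

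On the resulting schedules we construct a stochastic model predictive control (SMPC) scheme that does not use the driving Brownian motion. It stabilizes nonlinear systems globally in mean square if the modeling error is small, and locally with high probability without any growth condition.
\end{abstract}

\section{Introduction}

{\it Model predictive control} (MPC) alternates between measuring the state and applying an input computed from a model \cite{GP}. Between two measurements the system runs in open loop, so any design has to decide how often the state is measured.

For a deterministic linear system with an exact model, the decision does not affect stabilizability, because one measurement determines the whole future. In {\it stochastic model predictive control} (SMPC, see \cite{Mes}) this is no longer so. If the noise depends on the state and on the control, then steering the mean creates variance, and the variance is amplified until the next measurement. Such noise can obstruct stabilization even under continuous observation \cite{WW}. In discrete time the obstruction is known as the uncertainty threshold principle \cite{AKG}.

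L\"u, Ma and Zuazua \cite{LMZ} proposed an SMPC scheme for stochastic differential equations (SDEs) whose state is sampled with a period $\tau$. For every $L^2$-stabilizable linear system, their scheme is mean-square stable for every $\tau$ once the prediction horizon is long enough. Qiu and Liu \cite{QL} extended the analysis to noisy samples. In both works the predictor is an SDE driven by the same Brownian motion as the physical system. The controller therefore reads the noise continuously, and in the linear case this reveals the state at all times. What can be done with the samples alone is a different question.

For controllers that use only samples, most results give sufficient conditions, typically that sampling is fast enough; see \cite{Mao,SWZLM}, and \cite{CFSX} for aperiodic sampling. The work closest to ours is that of Cheng and Chen \cite{CC}. For $dX=AX\,dt+Bu\,(dt+\sigma\,dW)$ and a fixed equidistant period, they show that stabilizability is equivalent to the existence of a fixed point of a Riccati-type map, and they ask for the fundamental limit on the sampling rate. Algebraic criteria are known for controllability under full information, by Buckdahn, Quincampoix and Tessitore \cite{BQT}, Goreac \cite{Gor}, and in general form L\"u and Wang \cite{LW}. As far as we know, it has not been determined which linear SDEs have a positive minimal measurement rate at all.

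This paper answers that question for all linear It\^o systems with constant coefficients and finitely many Brownian motions. Throughout, samples are exact, controls are unconstrained, and measurements are counted in the worst case over the noise. The contributions are the following.

\begin{enumerate}
\item[(i)] We identify the best mean-square exponent $\gamma_*$ that can be approached as the measurement rate tends to zero (Theorem \ref{th1}). An $L^2$-stabilizable system has minimal measurement rate zero if and only if $\gamma_*\le0$ (Theorem \ref{th2}). It matters that the samples need not be equidistant. In Example \ref{ex2}, every equidistant period $\tau\ge3$ fails, while two measurements in an arbitrarily long period give any rate of decay.
\item[(ii)] We characterize the systems that can be steered arbitrarily close to the origin with a bounded number of measurements (Theorem \ref{th3}). Either $2^{n-1}$ measurements suffice for every accuracy $\e$, or at least of the order of $\log(1/\e)$ are needed. The condition is strictly stronger than that of \cite{LW}.
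\item[(iii)] We give an SMPC scheme with a deterministic predictor. For long prediction horizons it stabilizes the linear system on every periodic schedule on which any controller does. It also stabilizes nonlinear SDEs, globally under a small modeling error and locally with high probability in general. For controllers of linear growth, the obstruction $\gamma_*>0$ passes to the nonlinear system as well (Theorem \ref{th4}).
\end{enumerate}

Several tools are borrowed. The subspaces $Z$ and $S_n$ below are the weakly unobservable and strongly reachable subspaces of geometric control theory \cite{HS,TSH}, with the diffusion coefficient in the role of the output. The dilations in Lemma \ref{gram} are a linear instance of nilpotent approximation \cite{Her}. The pair of matrix equations in our SMPC scheme comes from separating mean and variance, as in \cite{Yong,CC}. Applying the gains of the linearization to the nonlinear system follows \cite{LMZ}.

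Section \ref{s2} formulates the problem and states the results. Section \ref{s3} collects the preliminary estimates, and Section \ref{s4} lists open problems. The proofs are in the Appendix.

We use the following notation. $W=(W_1,\dots,W_d)$ is a standard Brownian motion and $\{\cF_t\}$ is its augmented natural filtration. Inequalities between symmetric matrices are meant in the sense of quadratic forms. The standard basis of $\R^n$ is $e_1,\dots,e_n$. A subspace $V\subset\R^n$ is {\it proper} if $V\ne\R^n$, and $\pi$ denotes the orthogonal projection onto $V^\perp$, so that $|\pi x|=\dist(x,V)$. For $z=(z_1,\dots,z_d)\in(\R^n)^d$, the relations $z\in V$ and $z\perp V$ are meant componentwise, and quadratic expressions are summed over the components. The letter $K$ denotes positive constants that may change from line to line.

\section{Formulation of the problem and main results}\label{s2}

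\subsection{Control from sampled states}

The control system is
\begin{equation}\label{nl}
dY=b(Y,u)\,dt+\sum_{i=1}^d\sigma_i(Y,u)\,dW_i,\qquad Y(0)=x,
\end{equation}
where $b,\sigma_i:\R^n\times\R^m\to\R^n$ are locally Lipschitz and vanish at the origin. Its linear model is
\begin{equation}\label{lin}
dX=(AX+Bu)\,dt+\sum_{i=1}^d(C_iX+D_iu)\,dW_i,\qquad X(0)=x.
\end{equation}
Let $C$ and $D$ be obtained by stacking the $C_i$ and the $D_i$, and put
\[
a(x,u):=Ax+Bu\in\R^n,\qquad z(x,u):=Cx+Du\in(\R^n)^d .
\]
We write $C^\top PC=\sum_iC_i^\top PC_i$, and likewise $D^\top PC$ and $D^\top PD$. We set $\cL P:=A^\top P+PA+C^\top PC$. System \eqref{lin} is {\it $L^2$-stabilizable} if some constant feedback $u=\Theta X$ gives $\E\int_0^\infty|X|^2dt<\infty$ for all $x$.

\begin{definition}\label{strat}
A {\it sampled strategy} consists of stopping times $0=t_0<t_1<\cdots$ tending to infinity and of a control $u$ with $\E\int_0^t|u|^2ds<\infty$ for all $t$. We require that $t_{k+1}$ and the function $u\mathbf 1_{[t_k,t_{k+1})}$ be $\cF_{t_k}$-measurable for every $k$. We put
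\[
N(t):=\operatorname*{ess\,sup}\#\{k:\ t_k<t\}
\]
and call $\limsup_{t\to\infty}N(t)/t$ the {\it rate} of the strategy. If the times are deterministic, the set $\cT=\{t_k\}$ is a {\it schedule}. It is {\it $\tau$-periodic} if $\cT\cap[\tau,\infty)=\cT+\tau$.
\end{definition}

Thus at time $t_k$ the controller may learn the entire past. It must then commit itself to the next sampling time and to the input until that time. Our lower bounds hold in this generality. The controllers that attain them use a periodic schedule and only the latest sample:
\begin{equation}\label{hold}
u(t)=U(t)X(t_k)\quad\text{on }[t_k,t_{k+1}),\qquad U\ \text{deterministic, bounded and periodic.}
\end{equation}

The {\it minimal measurement rate} $\rho_*$ is the infimum of all $\rho$ such that, for every $x$, some sampled strategy of rate at most $\rho$ gives $\E|X(t)|^2\to0$. A periodic schedule is {\it stabilizing} if, for every $x$, some sampled strategy on this schedule gives $\E|X(t)|^2\to0$.

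\subsection{SMPC algorithm}

Fix a $\tau$-periodic schedule $\cT$, weights $Q>0$, $R>0$, $G\ge0$, and a prediction horizon $T=M\tau$ with an integer $M\ge1$. The auxiliary problem is to minimize
\begin{equation}\label{cost}
\E\Big[\int_0^T\big(\la QX,X\ra+\la Ru,u\ra\big)dt+\la GX(T),X(T)\ra\Big]
\end{equation}
for \eqref{lin}, over the sampled strategies on $\cT$. Its solution (Lemma \ref{ric}) is described by two matrix functions. The function $P$ is continuous on $[0,T]$ with $P(T)=G$, and on each interval $[t_k,t_{k+1})$,
\begin{equation}\label{riccati}
\begin{cases}
-\dot\Lambda=A^\top\Lambda+\Lambda A+C^\top\Lambda C+Q,\qquad \Lambda(t_{k+1}-)=P(t_{k+1}),\\
-\dot P=A^\top P+PA+C^\top\Lambda C+Q-\Theta^\top(R+D^\top\Lambda D)\Theta,\\
\ \ \Theta=-(R+D^\top\Lambda D)^{-1}(B^\top P+D^\top\Lambda C).
\end{cases}
\end{equation}
The horizon is shifted after every period, so only the gain on $[0,\tau)$ is used.

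\begin{algorithm}[H]
\caption{SMPC from sampled states}\label{alg}
\begin{algorithmic}[1]
\State Compute $\Theta$ on $[0,\tau)$ offline from \eqref{riccati}.
\For{$k=0,1,2,\dots$}
\State Measure $Y(t_k)$.
\State Solve the ODE $\dot\mu=\big(A+B\Theta(t\bmod\tau)\big)\mu$ on $[t_k,t_{k+1})$ with $\mu(t_k)=Y(t_k)$.
\State Apply $u(t)=\Theta(t\bmod\tau)\mu(t)$ to \eqref{nl} on $[t_k,t_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

This control has the form \eqref{hold}, with $Y$ in place of $X$. The Brownian motion does not enter the algorithm.

\subsection{Statements of the main results}

A {\it word} is a finite product of the matrices $A,C_1,\dots,C_d$. Its {\it weight} counts $2$ for each factor $A$ and $1$ for each factor $C_i$, in accordance with $dt\sim(dW)^2$. The identity has weight $0$. For a subspace $V\subset\R^n$, let
\[
V^{(j)}:=\{x:\ wx\in V\text{ for all words $w$ of weight at most }j\}.
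\]
These spaces decrease from $V^{(0)}=V$ to the largest subspace $V^{(\infty)}$ of $V$ that is invariant under $A,C_1,\dots,C_d$. Words with fewer than $n$ factors already determine that subspace, so $V^{(2n)}=V^{(\infty)}$.

\begin{definition}
A subspace $V$ is {\it saturated} if it has the following two properties.
\begin{enumerate}
\item[(S1)] If $x\in V$ and $z(x,u)\in V^{(1)}$, then $a(x,u)\in V$.
\item[(S2)] If a finitely supported sequence $(x_k,u_k)_{k\ge0}$ satisfies
\begin{equation}\label{chain}
x_k=a(x_{k+1},u_{k+1}),\qquad z(x_k,u_k)\in V^{(2k)}
\end{equation}
for all $k\geq 0$, then $a(x_0,u_0)\in V$.
\end{enumerate}
\end{definition}

Both conditions are finite linear algebra. Indeed, let $S_k$ be the set of vectors $a(x_k,u_k)$ arising from finitely supported sequences that satisfy \eqref{chain} from the index $k$ on. Then
\begin{equation}\label{Sk}
S_k=\{a(x,u):\ x\in S_{k+1},\ z(x,u)\in V^{(2k)}\}.
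\end{equation}
The space $S_n=S_{n+1}=\cdots$ is obtained from $\{0\}$ by iterating this rule $n$ times with $k=n$, and (S2) says that $S_0\subset V$.

We attach two numbers to a proper saturated subspace $V$. The first is the slowest mean-square growth of the uncontrolled system modulo $V^{(\infty)}$:
\[
\lambda(V):=\sup\{\gamma\in\R:\ \cL P\ge\gamma P\text{ for some }P\ge0\text{ with }\ker P=V^{(\infty)}\}.
\]
It is finite. Indeed, every such $P$ admits some $\gamma$, and $\cL P\ge\gamma P$ forces $\E\la PX(t),X(t)\ra\ge e^{\gamma t}\la Px,x\ra$ for $u=0$.

The second is the slowest growth along motions that generate no noise modulo $V^{(\infty)}$. Let $Z$ be the largest subspace in which every $x$ admits a $u$ with $a(x,u)\in Z$ and $z(x,u)\in V^{(\infty)}$. By (S1), the assignment $x\mapsto a(x,u)$ induces a well-defined linear map $A_V$ on $Z/(Z\cap V)$. Put
\[
\zeta(V):=2\min\{\operatorname{Re}s:\ s\text{ is an eigenvalue of }A_V\},
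\]
with $\zeta(V)=+\infty$ if $Z\subset V$. Finally, with $\sup\emptyset=-\infty$, define
\begin{equation}\label{gstar}
\omega(V):=\min\{\lambda(V),\zeta(V)\},\qquad
\gamma_*:=\sup\{\omega(V):\ V\text{ proper and saturated}\}.
\end{equation}

\subsubsection{Linear systems: the optimal exponent and the minimal rate}

\begin{theorem}[Optimal exponent under sparse measurements]\label{th1}
Let $\gamma\in\R$.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_*$, then for every $\tau>0$ there are a $\tau$-periodic schedule with at most $2^{n-1}$ points in $[0,\tau)$, a control of the form \eqref{hold} and a constant $K$ such that
\[
\E|X(t)|^2\le Ke^{\gamma t}|x|^2,\qquad t\ge0,\ x\in\R^n .
\]
\item[(ii)] If $\gamma<\gamma_*$, then there are a proper subspace $V$ and $c\in(0,1)$ such that every sampled strategy satisfies
\begin{equation}\label{lower}
\E|X(t)|^2\ge c^{N(t)}e^{\gamma t}\dist(x,V)^2,\qquad t\ge0,\ x\in\R^n .
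\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimal measurement rate]\label{th2}
Let \eqref{lin} be $L^2$-stabilizable. Then $\rho_*<\infty$, and
\[
\rho_*=0\quad\Longleftrightarrow\quad\gamma_*\le0 .
\]
If $\gamma_*\le0$, controls of the form \eqref{hold} give mean-square exponential stability on periodic schedules of arbitrarily small rate. If $\gamma_*>0$, there are $\rho_0>0$ and a proper subspace $V$ such that $\E|X(t)|^2\to\infty$ for all $x\notin V$ and all sampled strategies of rate less than $\rho_0$.
\end{theorem}

\begin{remark}\label{greedy}
At most $n$ subspaces have to be examined in \eqref{gstar}. Start from $V_0=\{0\}$ and put $V_{j+1}=V_j+\R\nu_j$ for $j<n$. If $V_j$ is not saturated, take for $\nu_j\notin V_j$ a vector $a(x,u)$ or $a(x_0,u_0)$ that violates (S1) or (S2). If $V_j$ is saturated, take the vector given by Lemma \ref{escape}. Then $\gamma_*$ is the largest $\omega(V_j)$ among the saturated $V_j$ with $j<n$, and $-\infty$ if there are none. Indeed, the proof of Theorem \ref{th1}(i) works for every $\gamma$ above this number, so part (ii) shows that $\gamma_*$ cannot exceed it.
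\end{remark}

\begin{example}
For $dX=(\alpha X+u)dt+(\beta X+u)dW$ the subspace $\{0\}$ is saturated, and
\[
\gamma_*=\min\{2\alpha+\beta^2,\ 2\alpha-2\beta\}.
\]
The system is $L^2$-stabilizable if and only if $2\alpha-2\beta<1$. Take $\beta=0$ and $0<\alpha<\frac12$. The minimum of $\E X(\tau)^2$ over deterministic controls is $e^{2\alpha\tau}x^2/(1+\tau)$, so equidistant samples suffice only if $e^{2\alpha\tau}<1+\tau$. The scheme of \cite{LMZ}, which reads $W$, works for every $\tau$.
\end{example}

\begin{example}
For the systems of \cite{CC} we have $C=0$ and $D=\sigma B$, with $\sigma\neq0$. The saturated subspaces are the $A$-invariant ones, and $\gamma_*$ is twice the largest real part of an eigenvalue of $A$. An $L^2$-stabilizable system of this class therefore has $\rho_*>0$ exactly when $A$ has an eigenvalue in the open right half-plane.
\end{example}

\begin{example}\label{ex2}
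Consider
\[
dX_1=X_2\,dt+X_1\,dW,\qquad dX_2=u\,dt-X_2\,dW .
\]
By (S1), a saturated subspace contains $e_2$ and then $e_1$. Thus $\gamma_*=-\infty$, and two measurements per period give any decay rate for any period.

Equidistant sampling behaves differently. For $V=\R e_2$, the matrix $\Pi$ in \eqref{mv} below is
\[
\Pi(r)=\begin{pmatrix}e^r&\sinh r\\ \sinh r&re^r-\sinh r\end{pmatrix},
\qquad\text{and}\quad \Pi(r)\ge\tfrac12e^rI\ \text{ for }r\ge2 .
\]
For $\tau\ge3$ and any deterministic control, \eqref{mv} gives
\[
\E X_1(\tau)^2\ge\tfrac12e^2\int_0^1(\mu_1^2+\dot\mu_1^2)\,ds\ge\tfrac12e^2\tanh(1)\,x_1^2\ge2x_1^2 .
\]
By conditioning, no equidistant schedule of period $\tau\ge3$ is stabilizing.
\end{example}

\subsubsection{Linear systems: controllability with finitely many measurements}

\begin{theorem}[Kalman-type criterion]\label{th3}
The following statements are equivalent.
\begin{enumerate}
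\item[(a)] $\R^n$ is the only saturated subspace.
\item[(b)] For all $T,\e>0$ there is a schedule with $N(T)\le2^{n-1}$ on which every $x$ admits a control with $\E|X(T)|^2\le\e|x|^2$.
\item[(c)] There are $T>0$ and $N_0$ such that, for all $x$ and $\e>0$, some sampled strategy with $N(T)\le N_0$ gives $\E|X(T)|^2\le\e$.
\end{enumerate}
If they fail, there are $c_1>0$ and a proper subspace $V$ with the following property. For $x\notin V$, the bound $\E|X(T)|^2\le\e$ requires $N(T)\ge c_1\log(1/\e)-K$, where $K$ does not depend on $\e$ or on the strategy.
\end{theorem}

Kalman's condition for a deterministic system says that no proper subspace satisfies ``$x\in V\Rightarrow a(x,u)\in V$''. After passing to orthogonal complements, the criterion of \cite[Theorem 3]{LW} for null controllability by adapted controls says that no proper subspace satisfies
\begin{equation}\label{full}
x\in V,\quad z(x,u)\in V\quad\Longrightarrow\quad a(x,u)\in V .
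\end{equation}
Condition (S1) has $V^{(1)}$ in place of $V$. The reason is that, over a short unobserved interval, the double stochastic integrals are as large as the drift. The next example shows that the two criteria differ.

\begin{example}
Let $d=2$, let the control be $(u,v)$, and consider
\begin{gather*}
dX_1=(\kappa X_1+X_2)dt+(X_3+v)dW_1,\qquad dX_2=(\kappa X_2+X_3)dt,\\
dX_3=(\kappa X_3+u)dt+X_3dW_1+X_2dW_2 .
\end{gather*}
Rule \eqref{full} produces $e_3$, $e_2$ and $e_1$ in turn, so the system is null controllable under full information. For $V=\operatorname{span}\{e_2,e_3\}$ we have $V^{(1)}=\R e_2$ and $V^{(2)}=\{0\}$. The hypothesis of (S1) forces $x=0$, and \eqref{Sk} gives $S_1=\R e_3$ and $S_0=V$. So $V$ is saturated and (a) fails. Moreover, $\omega(V)-2\kappa$ does not depend on $\kappa$, so $\rho_*>0$ for large $\kappa$.
\end{example}

\subsubsection{SMPC of nonlinear systems}

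\begin{theorem}[Stability of SMPC]\label{th4}
Let $\cT$ be a periodic schedule that is stabilizing for \eqref{lin}, and let $Q>0$, $R>0$, $G\ge0$. For every sufficiently large $M$ there are $L_0,\eta>0$ such that Algorithm \ref{alg} has properties (i) and (ii) below, with $K$ independent of $x$.
\begin{enumerate}
\item[(i)] If $|b(y,u)-a(y,u)|+|\sigma(y,u)-z(y,u)|\le L_0(|y|+|u|)$ for all $(y,u)$, then
\[
\E\sup_{t\ge0}e^{\eta t}|Y(t)|^2\le K|x|^2,\qquad x\in\R^n .
\]
\item[(ii)] If $b$ and $\sigma$ are differentiable at the origin with linearization \eqref{lin}, then there are events $\Omega_x$ on which $Y$ is global and
\begin{equation}\label{local}
\mathbb P(\Omega_x)\ge1-K|x|^2,\qquad \E\Big[\mathbf 1_{\Omega_x}\sup_{t\ge0}e^{\eta t}|Y(t)|^2\Big]\le K|x|^2 .
\end{equation}
\end{enumerate}
Conversely, let $b,\sigma$ be as in (ii) and let $\gamma_*>0$. Then there is $\rho_0>0$, depending only on \eqref{lin}, with the following property.
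\begin{enumerate}
\item[(iii)] On any schedule, let $u(t)$ be a Borel function of $t$ and of the past samples, with $|u(t)|\le\kappa(t)\max_{t_k\le t}|Y(t_k)|$ for a locally bounded $\kappa$. If \eqref{local} holds for some $K,\eta>0$ and all small $x$, then the rate of the schedule is at least $\rho_0$.
\end{enumerate}
\end{theorem}

Suppose that the linearization is $L^2$-stabilizable. By Theorems \ref{th2} and \ref{th4}, controllers as in (iii) achieve \eqref{local} at arbitrarily low rates if and only if $\gamma_*\le0$, and in that case SMPC achieves it.

\begin{remark}
The exceptional event in (ii) cannot be removed. For $dY=(Y^3-Y)dt+Y\,dW$, where the control has no effect, the linearization is mean-square stable. The scale density $y^2e^{-y^2}$ is integrable on $(0,\infty)$, so from every $x>0$ the solution escapes to infinity with positive probability. This example also shows that the unconditional local estimate in \cite[Theorem 2.3]{LMZ} needs further hypotheses. We do not use that result.
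\end{remark}

\subsection{Main ideas for the proofs}

\begin{enumerate}
\item[(i)] {\bf Upper bound.} We temporarily allow the state to jump inside a subspace $V$ at each sampling time. For $V=\R^n$ stabilization is trivial, and we remove the directions of $V$ one at a time. A jump in a direction produced by (S1) or (S2) is imitated by a short pulse followed by one more measurement. A jump in a slowly growing direction is replaced by an open-loop control, with no further measurement.
\item[(ii)] {\bf Lower bound.} For a saturated $V$ and $\gamma<\omega(V)$, we show that a sampling interval of any length reduces $e^{-\gamma t}\E\dist(X(t),V)^2$ by at most a fixed factor. On a short interval, (S1) controls the mean during the first half. Condition (S2) shows that the mean modulo $V$ is close to a fixed finite-dimensional space of analytic functions, and this extends the estimate to the second half. On a long interval, the controller can afford very little noise, so the state has to follow $A_V$.
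\end{enumerate}

\section{Preliminary results}\label{s3}

\subsection{Two reductions and the variance formula}

{\it Shift.} Multiplying $X$ and $u$ by $e^{-\gamma t/2}$ replaces $A$ by $A-\frac\gamma2I$. This does not change the spaces $V^{(j)}$ and $Z$, nor condition (S1). It does not change (S2) either. To see this, put $x(s)=\sum x_ks^k$ and $u(s)=\sum u_ks^k$. The first relation in \eqref{chain} says that $a(x(s),u(s))-sx(s)$ is the constant $a(x_0,u_0)$. Substituting $s+\gamma/2$ for $s$ gives the same identity for the shifted system. The $k$-th coefficient of $z(x(s),u(s))$ becomes a combination of coefficients of index at least $k$, so it stays in $V^{(2k)}$. Each $\omega(V)$ decreases by $\gamma$. We may therefore normalize $\gamma=0$.

{\it Quotient.} Since $V^{(\infty)}$ is invariant, \eqref{lin} induces a system of the same form on $\R^n/V^{(\infty)}$. Distances to the spaces $V^{(j)}$, conditions (S1) and (S2), and the numbers $\lambda(V)$ and $\zeta(V)$ are unchanged. For (S2), note that a sequence in \eqref{chain} is determined by its controls. In statements about a single $V$ we may therefore assume $V^{(\infty)}=\{0\}$.

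Let $x$ and $u$ be deterministic. Then $\mu=\E X$ solves $\dot\mu=a(\mu,u)$, and we write $z(t)=z(\mu(t),u(t))$. The centered process $X^\circ=X-\mu$ solves
\[
dX^\circ=AX^\circ dt+\sum_i(C_iX^\circ+z_i)dW_i,\qquad X^\circ(0)=0 .
\]
If $-\dot\Lambda=\cL\Lambda+Q_0$ on $[0,\delta]$, It\^o's formula and $\E X^\circ=0$ give
\begin{equation}\label{var}
\E\Big[\int_0^\delta\la Q_0X^\circ,X^\circ\ra dt+\la\Lambda(\delta)X^\circ(\delta),X^\circ(\delta)\ra\Big]=\int_0^\delta\la\Lambda z,z\ra dt .
\end{equation}
Let $\Phi$ be the fundamental matrix of \eqref{lin} with $u=0$, and let $\Pi(r):=\E[\Phi(r)^\top\pi\Phi(r)]=e^{r\cL}\pi$. Taking $Q_0=0$ and $\Lambda(s)=\Pi(\delta-s)$, we obtain
\begin{equation}\label{mv}
\E|\pi X(\delta)|^2=|\pi\mu(\delta)|^2+\int_0^\delta\la\Pi(\delta-s)z(s),z(s)\ra ds .
\end{equation}

\begin{lemma}\label{gram}
For every subspace $V$,
\[
\la\Pi(r)x,x\ra\le K\sum_{j=0}^{2n}r^j\dist(x,V^{(j)})^2,\qquad 0<r\le1,\ x\in\R^n .
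\]
If $V$ satisfies {\rm(S1)} and $V^{(\infty)}=\{0\}$, then the reverse inequality holds with another positive constant, and $\Pi(r)>0$ for all $r>0$.
\end{lemma}

\subsection{What one sampling interval can achieve}

\begin{lemma}\label{pulse}
Let $V$ be any subspace. Let $\nu=a(x,u)$ with $(x,u)$ as in the hypothesis of {\rm(S1)}, or $\nu=a(x_0,u_0)$ with a sequence as in the hypothesis of {\rm(S2)}. For $0<h\le1$ there are $x^h\in V$ and a deterministic $u^h\in L^2(0,h;\R^m)$ whose solution satisfies
\[
\E\big|\pi\big(X(h;x^h,u^h)-\nu\big)\big|^2\le Kh .
\]
\end{lemma}

\begin{lemma}\label{escape}
Let $V$ be proper and saturated. There are $\nu\notin V$ and a continuous deterministic control $u^\nu$ such that $\E|\pi X(t;\nu,u^\nu)|^2\le Ke^{\omega(V)t}$ for all $t\ge0$.
\end{lemma}

\subsection{What one sampling interval cannot achieve}

An {\it adjoint pair} consists of smooth functions $y$ and $q$, with values in $\R^n$ and $(\R^n)^d$, such that
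\[
\dot y=A^\top y+C^\top q,\qquad B^\top y+D^\top q=0 .
\]
Differentiating $s\mapsto\la y(t-s),\mu(s)\ra$ gives
\begin{equation}\label{dual}
\la y(0),\mu(t)\ra=\la y(t),\mu(0)\ra-\int_0^t\la q(t-s),z(s)\ra ds .
\end{equation}

\begin{lemma}\label{adj}
Let $V$ be saturated with $V^{(\infty)}=\{0\}$.
\begin{enumerate}
\item[(i)] For every $\ell\perp V$ there is a real-analytic adjoint pair on $\R$ with $y(0)=\ell$ such that, for every $k\ge0$, the $k$-th derivative of $q$ at $0$ is orthogonal to $V^{(2k)}$.
\item[(ii)] For every $\ell\perp Z+V$ there is an adjoint pair with $y(0)=0$ and $y(1)=\ell$.
\end{enumerate}
\end{lemma}

Part (ii) is a dual form of a classical fact \cite{HS,TSH}, and we include its proof. The next proposition is the central estimate of the paper.

\begin{proposition}\label{gap}
Let $V$ be proper and saturated, and let $\gamma<\omega(V)$. There is $c\in(0,1)$ such that
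\[
\E|\pi X(\delta)|^2\ge c\,e^{\gamma\delta}|\pi x|^2
\]
for all $\delta\ge0$, all $x\in\R^n$ and all deterministic $u\in L^2(0,\delta;\R^m)$.
\end{proposition}

\subsection{The sampled linear-quadratic problem}

\begin{lemma}\label{ric}
System \eqref{riccati} has a unique solution on $[0,T]$. The minimum of \eqref{cost} is $\la P(0)x,x\ra$, and it is attained by $u=\Theta\mu$, where $\mu$ is the conditional mean given the latest sample. If $\cT$ is stabilizing, there are $P_\infty>0$ and $\theta<1$ such that, for all large $M$, Algorithm \ref{alg} applied to \eqref{lin} gives
\begin{equation}\label{contr}
\E\la P_\infty X(\tau),X(\tau)\ra\le\theta\la P_\infty x,x\ra,\qquad x\in\R^n .
\end{equation}
\end{lemma}

The results of this section are proved in Subsection \ref{prelimproofs}.

\section{Conclusions, perspectives and open problems}\label{s4}

For a linear It\^o system, the exponent $\gamma_*$ separates what can be achieved with arbitrarily sparse samples from what needs a positive measurement rate. With a long horizon, Algorithm \ref{alg} is stable on every periodic schedule on which stabilization is possible. The following questions remain open.

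\begin{enumerate}
\item {\bf Equidistant sampling.} If $\gamma_*>0$, all long equidistant periods fail. By Example \ref{ex2}, they may also fail when $\gamma_*=-\infty$. We do not characterize the systems for which every equidistant period works.
\item {\bf The number of measurements.} The bound $2^{n-1}$ in Theorem \ref{th1} is sharp for $n\le2$. We do not know whether a polynomial bound holds in general, and we have no formula for $\rho_*$ when it is positive.
\item {\bf Average budgets.} If only the expected number of measurements is limited, a controller can sample quickly on the rare paths that dominate the second moment. Almost sure Lyapunov exponents should then take the place of $\lambda(V)$.
\item {\bf Constraints and measurement noise.} The pulses in Lemma \ref{pulse} are large, and the margin $L_0$ depends on the schedule. The trade-off between measurement rate, control size and sensor accuracy remains to be quantified.
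\end{enumerate}

\section{Appendix}

\subsection{Proofs of the main results}

\subsubsection{Strategies with jumps}

Let $V$ be a subspace and $\cT=\{t_k\}$ a schedule. A {\it $V$-strategy} on $\cT$ consists of a control as in Definition \ref{strat} and of square-integrable, $\cF_{t_k}$-measurable vectors $v_k\in V$. Its state solves \eqref{lin} between the sampling times, is left-continuous, and satisfies $X(t_k+)=X(t_k)+v_k$. A $\{0\}$-strategy is a sampled strategy.

\begin{lemma}\label{imitate}
Let $\nu\notin V$ be as in Lemma \ref{pulse}. Let $\hat X$ be the state of a $(V+\R\nu)$-strategy on $\cT$, and let $T>0$. For small $h>0$ there are $V$-strategies on $\cT\cup(\cT+h)$, with the same initial state, whose states at time $T$ converge to $\hat X(T)$ in $L^2$ as $h\to0$. If $V=\{0\}$, they are strategies on $\cT$.
\end{lemma}

\begin{proof}
Only the finitely many $t_k<T$ matter. Write the jumps as $v_k+\alpha_k\nu$ with $v_k\in V$. Let $h\le1$ be smaller than all gaps between these times and $T$.

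Let $\hat\Xi_k$ be the uncontrolled solution started from $\nu$ at $t_k$. Let $\Xi_k$ start from $x^h$ at $t_k$ and be driven by $u^h(\cdot-t_k)$ until $t_k+h$. At that time let it jump by
\[
-(I-\pi)\big(\Xi_k(t_k+h)-\nu\big)\in V,
\]
and let it be uncontrolled afterwards. Both processes are zero up to time $t_k$ and are independent of $\cF_{t_k}$.

By linearity, $\hat X+\sum_k\alpha_k(\Xi_k-\hat\Xi_k)$ is the state of a $V$-strategy on $\cT\cup(\cT+h)$. By Lemma \ref{pulse}, the value of $\Xi_k$ after its jump tends to $\nu$ in $L^2$, and so does $\hat\Xi_k(t_k+h)$. Hence $\Xi_k(T)-\hat\Xi_k(T)\to0$ in $L^2$. The claimed convergence follows because this difference is independent of $\alpha_k$.

The new control is $\cF_{t_k}$-measurable on all of $[t_k,t_{k+1})$. If $V=\{0\}$, the jump at $t_k+h$ vanishes, so the times in $\cT+h$ are not needed.
\end{proof}

Call a $\tau$-periodic schedule {\it $V$-good} if there are a multiple $T$ of $\tau$ and $V$-strategies with states $X^1,\dots,X^n$ such that $X^i(0)=e_i$ and
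\begin{equation}\label{good}
\theta_0:=\sum_{i=1}^n\E|X^i(T)|^2<1 .
\end{equation}
In that case there are $K,\eta>0$ such that every $x$ admits a $V$-strategy with
\begin{equation}\label{decay}
\E|X(t)|^2\le Ke^{-\eta t}|x|^2,\qquad
\E|v_k|^2+\E\int_{t_k}^{t_{k+1}}|u|^2dt\le Ke^{-\eta t_k}|x|^2 .
\end{equation}
Indeed, on $[jT,(j+1)T)$ let the $n$ strategies be driven by $W(jT+\cdot)-W(jT)$, and combine them with the coefficients $\la X(jT),e_i\ra$. Independence and the Cauchy--Schwarz inequality give $\E|X((j+1)T)|^2\le\theta_0\E|X(jT)|^2$. In the same way, the second moments of the state, of the jumps and of the control on this block are at most $K\E|X(jT)|^2$.

\subsubsection{The optimal exponent (Theorem \ref{th1})}

\begin{proof}[Proof of Theorem \ref{th1}]
{\bf Part (i).} Normalize $\gamma=0$, and take the chain $V_0\subset\cdots\subset V_n=\R^n$ of Remark \ref{greedy}. Every saturated $V_j$ with $j<n$ has $\omega(V_j)<0$. The schedule $\{k\tau\}$ is $\R^n$-good, since one can jump to the origin. We now descend the chain. Suppose that $\cT$ is $V_{j+1}$-good, and write $V=V_j$ and $\nu=\nu_j$.

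{\it Case 1: $V$ is not saturated.} The inequality \eqref{good} is strict. By Lemma \ref{imitate}, the periodic schedule $\cT\cup(\cT+h)$ is $V$-good for small $h$. If $j=0$, then $\cT$ itself is $V$-good.

{\it Case 2: $V$ is saturated.} Given $x$, take a $V_{j+1}$-strategy satisfying \eqref{decay}, with state $\hat X$, control $\hat u$ and jumps $v_k+\alpha_k\nu$, where $v_k\in V$. Then $\E\alpha_k^2\le Ke^{-\eta t_k}|x|^2$. Let $\Xi_k$ start from $\nu$ at $t_k$ and be driven by the control $u^\nu(\cdot-t_k)$ of Lemma \ref{escape}. Put
\[
X(t)=\hat X(t)-\sum_{t_k<t}\alpha_k\Xi_k(t),\qquad u(t)=\hat u(t)-\sum_{t_k\le t}\alpha_ku^\nu(t-t_k).
\]
This is a $V$-strategy on $\cT$ with jumps $v_k$. Since $\Xi_k$ is independent of $\alpha_k$,
\[
\|\pi X(t)\|_{L^2}\le K|x|\Big(e^{-\eta t/2}+\sum_{t_k<t}e^{-\eta t_k/2}e^{\omega(V)(t-t_k)/2}\Big)\longrightarrow0 .
\]
At a large multiple $t$ of $\tau$, jump from $X(t)$ to $\pi X(t)$, and then apply neither control nor jumps for one period. This gives $\E|X(t+\tau)|^2\le K\E|\pi X(t)|^2$. Hence $\cT$ is $V$-good.

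Each of the steps $j=n-1,\dots,1$ at most doubles the number of points per period, and the step $j=0$ adds none. We obtain a $\{0\}$-good schedule with at most $2^{n-1}$ points per period. It is stabilizing by \eqref{decay}. Lemma \ref{ric} provides a control of the form \eqref{hold} satisfying \eqref{contr}, and iteration gives $\E|X(t)|^2\le K|x|^2$. Undoing the shift multiplies $U(t)$ by $e^{\gamma(t-t_k)/2}$ on $[t_k,t_{k+1})$, which preserves the form \eqref{hold}.

{\bf Part (ii).} Choose a proper saturated $V$ with $\omega(V)>\gamma$. Fix $t$ with $N(t)<\infty$, since otherwise there is nothing to prove. Put $s_k=t_k\wedge t$. The time $s_{k+1}$ and the control on $[s_k,s_{k+1})$ are $\cF_{s_k}$-measurable, while $W(s_k+\cdot)-W(s_k)$ is a Brownian motion independent of $\cF_{s_k}$. Proposition \ref{gap}, applied conditionally on $\cF_{s_k}$, gives
\[
\E\big[e^{-\gamma s_{k+1}}|\pi X(s_{k+1})|^2\,\big|\,\cF_{s_k}\big]\ge c\,e^{-\gamma s_k}|\pi X(s_k)|^2 .
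\]
Since $s_{N(t)}=t$ almost surely, \eqref{lower} follows.
\end{proof}

\subsubsection{The minimal rate and controllability (Theorems \ref{th2} and \ref{th3})}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\Theta$ be a constant stabilizer, with closed-loop fundamental matrix $\Phi_\Theta$. Then $P=\E\int_0^\infty\Phi_\Theta^\top\Phi_\Theta\,dt>0$ solves the closed-loop Lyapunov equation with right-hand side $-I$. The constant control $u=\Theta x$ on $[0,h]$ therefore gives
\[
\E\la PX(h),X(h)\ra=\la Px,x\ra-h|x|^2+O(h^2)|x|^2\le e^{-\kappa}\la Px,x\ra
\]
for some fixed $h,\kappa>0$. Repeating this step shows that $\rho_*\le1/h$.

Let $\gamma_*\le0$ and $\e>0$. Take the controller of Theorem \ref{th1}(i) with $\gamma=\e$ and $\tau=1/\e$. Run it for $j$ periods, and then perform $\lceil2j/\kappa\rceil$ of the steps above. At the end of this cycle, $\E|X|^2\le K_\e e^{j-2j}|x|^2$. For large $j$ the factor is less than one, so repeating the cycle gives mean-square exponential stability. The rate is at most
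\[
\frac{2^{n-1}j+\lceil2j/\kappa\rceil}{j/\e}\le\e\Big(2^{n-1}+\frac2\kappa+1\Big),
\]
which is arbitrarily small.

If $\gamma_*>0$, apply \eqref{lower} with some $\gamma\in(0,\gamma_*)$ and put $\rho_0=\gamma/\log(1/c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Assume (a). Then no $V_j$ with $j<n$ in Remark \ref{greedy} is saturated. Start from a schedule whose only point in $[0,T)$ is $0$, and from the $\R^n$-strategies that send $e_1,\dots,e_n$ to the origin at once. Apply Lemma \ref{imitate} $n$ times. This gives sampled strategies on a common schedule with $N(T)\le2^{n-1}$ and $\sum_i\E|X^i(T)|^2<\e$. Their linear combinations prove (b). Clearly (b) implies (c).

If (a) fails, then $\gamma_*>-\infty$. Taking logarithms in \eqref{lower} gives the last assertion of the theorem, and this excludes (c).
\end{proof}

\subsubsection{Stability of SMPC (Theorem \ref{th4})}

\begin{proof}[Proof of Theorem \ref{th4}]
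{\bf Part (i).} Fix $M$ so that \eqref{contr} holds, and assume the bound in (i) with a constant $L\le1$. Let $X$ and $Y$ be the closed-loop states of \eqref{lin} and \eqref{nl} started from $x$. Both controls have the form \eqref{hold} with the same bounded $U$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\[
\E\sup_{[0,\tau]}|Y|^2\le K|x|^2,\qquad\E\sup_{[0,\tau]}|Y-X|^2\le KL^2|x|^2 ,
\]
with $K$ independent of $L$. Consequently,
\[
\E\la P_\infty Y(\tau),Y(\tau)\ra\le(\sqrt\theta+KL)^2\la P_\infty x,x\ra .
\]
Choose $L_0\le1$ and $\eta>0$ with $\sqrt\theta+KL_0\le e^{-\eta\tau}$. By the Markov property at the times $j\tau$,
\[
\E\sup_{[j\tau,(j+1)\tau]}|Y|^2\le Ke^{-2\eta j\tau}|x|^2 .
\]
Multiplying by $e^{\eta(j+1)\tau}$ and summing over $j$ proves (i).

{\bf Part (ii).} Multiply the remainders $b-a$ and $\sigma-z$ by a Lipschitz cutoff with values in $[0,1]$, equal to $1$ for $|y|+|u|\le r$ and to $0$ for $|y|+|u|\ge2r$. The modified system satisfies the bound in (i) with a constant $L(r)$ that tends to $0$ with $r$. Fix $r$ with $L(r)\le L_0$, and let $\tilde Y$ be the closed-loop state of the modified system. Put
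\[
\Omega_x=\Big\{(1+\sup|U|)\sup_{t\ge0}|\tilde Y(t)|<r\Big\}.
\]
On this event $Y=\tilde Y$, by local uniqueness. Now \eqref{local} follows from (i) and Chebyshev's inequality.

{\bf Part (iii).} Fix $\gamma\in(0,\gamma_*)$, take $V$ and $c$ from \eqref{lower}, and put $\rho_0=\gamma/\log(1/c)$. Let $K_0$ be the constant in \eqref{local}. Fix $t$, and take $r$ with $L(r)\le1$.

Apply the given control law to the modified system, obtaining a state $\tilde Y$ and a control $\tilde u$. Let $X$ solve \eqref{lin} with the same control process $\tilde u$, which is a sampled strategy. With $K_t$ independent of $r$ and $x$,
\[
\E\sup_{[0,t]}\big(|\tilde Y|+|\tilde u|\big)^4\le K_t|x|^4,\qquad\|X(t)-\tilde Y(t)\|_{L^2}\le K_tL(r)|x| .
\]
As $x\to0$, the event $\Omega_x\cap\{Y=\tilde Y\text{ on }[0,t]\}$ has probability tending to one. On this event we use \eqref{local}, and on its complement the fourth moment bound. This gives $\E|\tilde Y(t)|^2\le(K_0+o(1))|x|^2$.

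Let $x\to0$ in $V^\perp$, and then let $r\to0$. By \eqref{lower}, $c^{N(t)}e^{\gamma t}\le K_0$ for every $t$. Hence the rate is at least $\rho_0$.
\end{proof}

\subsection{Proofs of the preliminaries}\label{prelimproofs}

\begin{proof}[Proof of Lemma \ref{gram}]
We may assume $V^{(\infty)}=\{0\}$. Condition (S1) with $u=0$ implies
\begin{equation}\label{weak}
A\cN\subset V\quad\text{for every subspace $\cN\subset V$ that is invariant under }C_1,\dots,C_d .
\end{equation}

{\bf Step 1.} We show that \eqref{weak} and $V^{(\infty)}=\{0\}$ imply $\Pi(r)>0$ for $r>0$.

Put $C_i(s)=e^{-sA}C_ie^{sA}$. Let $\cN$ be the largest subspace of $V$ that is invariant under all $C_i(s)$, $s\in\R$. By \eqref{weak}, $\cN+A\cN\subset V$. The derivative $C_i'(s)=C_i(s)A-AC_i(s)$ preserves $\cN$, so every $C_i(s)$ preserves $\cN+A\cN$. By maximality $A\cN\subset\cN$, and hence $\cN\subset V^{(\infty)}=\{0\}$.

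The Wiener chaos expansion of $\Phi(r)x$ has mean $e^{rA}x$ and kernels
\[
C_{i_k}(s_k-r)\cdots C_{i_1}(s_1-r)\,e^{rA}x,\qquad0<s_1<\dots<s_k<r .
\]
Suppose that $\pi\Phi(r)x=0$ almost surely. Then the mean and all these vectors lie in $V$, and by analyticity this holds for all real $s_1,\dots,s_k$. Their span is invariant under every $C_i(s)$, so it is contained in $\cN$. Thus $x=0$.

{\bf Step 2.} We rescale. Put $V^{(j)}=\R^n$ for $j<0$, and let $E_j$ be the orthogonal complement of $V^{(j)}$ in $V^{(j-1)}$. Then $\R^n=E_0\oplus\dots\oplus E_{2n}$ and $E_0=V^\perp$. Write $x_{[j]}$ for the $E_j$-component of $x$, and put $\Delta_\e x=\sum_j\e^jx_{[j]}$. Uniformly in $0<\e\le1$,
\begin{equation}\label{norms}
|\Delta_\e x|^2\asymp\sum_{j=0}^{2n}\e^{2j}\dist(x,V^{(j)})^2 .
\end{equation}
We have $AV^{(j)}\subset V^{(j-2)}$ and $C_iV^{(j)}\subset V^{(j-1)}$. Hence
\[
A^\e:=\e^2\Delta_\e A\Delta_\e^{-1},\qquad C_i^\e:=\e\Delta_\e C_i\Delta_\e^{-1}
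\]
are polynomials in $\e$ and extend to $\e=0$. Let $\Pi^\e$ be defined like $\Pi$, with these matrices. Brownian scaling and $\pi\Delta_\e=\pi$ give
\begin{equation}\label{scale}
\Pi(\e^2)=\Delta_\e\Pi^\e(1)\Delta_\e .
\end{equation}
The matrix $\Pi^\e(1)$ is continuous in $\e\in[0,1]$. Together with \eqref{norms}, this proves the upper bound.

{\bf Step 3.} Assume (S1). By Step 1 and \eqref{scale}, $\Pi^\e(1)>0$ for $\e>0$. The lower bound follows by compactness once we know that $\Pi^0(1)>0$. For this we check the two hypotheses of Step 1 for the matrices at $\e=0$.

Let $w$ be a word of weight $j$, and let $w^\e$ be the same word in $A^\e,C_i^\e$. Then $\pi w^\e x=\sum_l\e^{j-l}\pi wx_{[l]}$, and the terms with $l>j$ vanish. Therefore
\[
\pi w^0x=\pi wx_{[j]} .
\]
If $\pi w^0x=0$ for all words, then $x_{[j]}\in V^{(j)}\cap E_j=\{0\}$ for every $j$. So $V$ contains no nonzero subspace that is invariant under $A^0$ and the $C_i^0$.

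Next, let $x$ lie in a subspace of $V$ that is invariant under the $C_i^0$. Then $\pi C_iC_lx_{[2]}=0$ for all $i,l$. As $x_{[2]}\in V^{(1)}$, this means $z(x_{[2]},0)\in V^{(1)}$. By (S1), $\pi A^0x=\pi Ax_{[2]}=0$. This is \eqref{weak} at $\e=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pulse}]
By \eqref{mv}, it suffices to show that $\pi(\mu(h)-\nu)=O(h)$ and that
\[
I_h:=\int_0^h\la\Pi(h-t)z(t),z(t)\ra dt\le Kh .
\]

In the case (S1), take $x^h=x/h$ and $u^h\equiv u/h$. On $[0,h]$,
\[
\mu(t)=\frac{x+t\nu}h+O(h),\qquad z(t)=\frac{z(x,u)}h+O(1).
\]
Since $z(x,u)\in V^{(1)}$, Lemma \ref{gram} gives $\la\Pi(r)z(x,u),z(x,u)\ra\le Kr^2$. Both claims follow.

In the case (S2), we spread an impulse over many time scales. Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$. With $r=h-t$, put
\[
\varphi(t)=\frac hr\,\psi\Big(h\log\frac hr\Big).
\]
Then $\varphi\in C_c^\infty(0,h)$ and $\int\varphi=1$. The support of $\varphi$ lies in $\{he^{-1/h}<r<h\}$, and its derivatives satisfy $|\varphi^{(k)}|\le K_kh\,r^{-k-1}$.

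Take $x^h=0$ and $u^h=\sum_ku_k\varphi^{(k)}$. By \eqref{chain},
\[
\mu=\sum_kx_k\varphi^{(k)}+g,\qquad\text{where}\quad\dot g=Ag+\varphi\nu,\quad g(0)=0 .
\]
Thus $|g|\le K$ and $\mu(h)=g(h)=\nu+O(h)$. Moreover, $z(t)=\sum_kz(x_k,u_k)\varphi^{(k)}+Cg$. Since $z(x_k,u_k)\in V^{(2k)}$, Lemma \ref{gram} gives
\[
I_h\le Kh+K\sum_k\int_{he^{-1/h}}^hr^{2k+1}h^2r^{-2k-2}dr\le Kh,
\]
where the sum runs over the finite support of the sequence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{escape}]
Assume $V^{(\infty)}=\{0\}$. Choose a linear map $F:Z\to\R^m$ with
\begin{equation}\label{friend}
a(x,Fx)\in Z,\qquad z(x,Fx)=0,\qquad x\in Z .
\end{equation}

Suppose first that $\omega(V)=\zeta(V)$. Let $\nu\in Z\setminus V$ represent a nonzero real or imaginary part of an eigenvector of $A_V$ whose eigenvalue has real part $\zeta(V)/2$. Solve $\dot\mu=a(\mu,F\mu)$ from $\nu$, and put $u^\nu=F\mu$. The diffusion coefficient vanishes along this motion, so $X=\mu$. Hence $|\pi X(t)|^2\le Ke^{\zeta(V)t}$.

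Suppose now that $\omega(V)=\lambda:=\lambda(V)$. For $\gamma>\lambda$, the convex cone $\{\cL P-\gamma P:P\ge0\}$ contains no positive definite matrix. Otherwise we could add a small multiple of $I$ to $P$ and contradict the definition of $\lambda$. By separation, there is $\Sigma\ge0$ with $\Tr\Sigma=1$ and $\cL^*\Sigma\le\gamma\Sigma$, where $\cL^*$ is the adjoint of $\cL$ for the trace product. By compactness there is such a $\Sigma$ for $\gamma=\lambda$ as well.

The semigroup $e^{t\cL^*}\Sigma=\E[\Phi(t)\Sigma\Phi(t)^\top]$ preserves the order of symmetric matrices. Therefore
\[
\E[\Phi(t)\Sigma\Phi(t)^\top]\le e^{\lambda t}\Sigma .
\]
By Lemma \ref{gram}, $0<\Tr(\Pi(1)\Sigma)\le e^\lambda\Tr(\pi\Sigma)$. So $\Sigma$ has an eigenvector $\nu\notin V$ with a positive eigenvalue. Since $\nu\nu^\top\le K\Sigma$, we get $\E|\Phi(t)\nu|^2\le Ke^{\lambda t}$, and we take $u^\nu=0$.
\end{proof}

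\begin{proof}[Proof of Lemma \ref{adj}]
Let $y\perp S_k$. By \eqref{Sk}, the functional $(x,u)\mapsto\la y,a(x,u)\ra$ on $S_{k+1}\times\R^m$ vanishes whenever $z(x,u)\in V^{(2k)}$. It therefore equals $-\la q,z(x,u)\ra$ for some $q\perp V^{(2k)}$. In other words,
\begin{equation}\label{step}
q\perp V^{(2k)},\qquad A^\top y+C^\top q\perp S_{k+1},\qquad B^\top y+D^\top q=0 .
\end{equation}

Put $S=S_n$. Then
\begin{equation}\label{Sfix}
S=\{a(x,u):\ x\in S,\ z(x,u)=0\}.
\end{equation}
Downward induction in \eqref{Sk} gives $S\subset S_k$ for all $k$, and $S_0\subset V$ by (S2). Apply \eqref{step} with $k=n$ to a basis of $S^\perp$. We obtain a linear map $\Gamma$ on $S^\perp$ such that $\hat A:=A^\top+C^\top\Gamma$ maps $S^\perp$ into itself and $B^\top+D^\top\Gamma=0$ on $S^\perp$. Let
\[
H:=(CS+\operatorname{im}D)^\perp=\{p:\ C^\top p\in S^\perp,\ D^\top p=0\}.
\]
Every smooth solution of the ordinary control system
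\begin{equation}\label{aux}
\dot y=\hat Ay+C^\top p,\qquad y(t)\in S^\perp,\quad p(t)\in H,
\end{equation}
yields an adjoint pair with $q=\Gamma y+p$.

(i) Start from $y_0=\ell\perp S_0$. By \eqref{step}, we can choose successively $q_k\perp V^{(2k)}$ with $B^\top y_k+D^\top q_k=0$ and $y_{k+1}:=A^\top y_k+C^\top q_k\perp S_{k+1}$. All $y_k$ lie in $S^\perp$, so $p_k:=q_k-\Gamma y_k\in H$. Solve \eqref{aux} with $y(0)=\ell$ and $p(t)=\sum_{k<n}p_kt^k/k!$. By induction, the $k$-th derivatives of $y$ and $q$ at $0$ are $y_k$ and $q_k$ for $k<n$. For $k\ge n$ there is nothing to check, since $V^{(2k)}=\{0\}$.

(ii) Let $\cR\subset S^\perp$ be the reachable space of \eqref{aux}, that is, the smallest $\hat A$-invariant subspace containing $C^\top H$. Each of its points is reached from $0$ at time $1$ by a smooth $p$. As $S\subset V$, it suffices to prove that $\cR^\perp\subset Z+S$.

Put $Z_0=\R^n$, and let $Z_{k+1}$ consist of those $x$ for which some $u$ gives $z(x,u)=0$ and $a(x,u)\in Z_k$. These spaces decrease to $Z$ in finitely many steps. We prove $\cR^\perp\subset Z_k+S$ by induction, the case $k=0$ being trivial.

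Let $x\in\cR^\perp$. Then $Cx\perp H$, so there are $x'\in x+S\subset\cR^\perp$ and $u'$ with $z(x',u')=0$. For $y\in\cR$,
\[
\la y,a(x',u')\ra=\la\hat Ay,x'\ra-\la\Gamma y,z(x',u')\ra=0 .
\]
Hence $a(x',u')\in\cR^\perp\subset Z_k+S$. By \eqref{Sfix}, there are $x''\in S$ and $u''$ with $z(x'',u'')=0$ and $a(x'-x'',u'-u'')\in Z_k$. Thus $x'-x''\in Z_{k+1}$, and $x\in Z_{k+1}+S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gap}]
Normalize $V^{(\infty)}=\{0\}$ and $\gamma=0$, so that $\lambda(V)>0$ and $\zeta(V)>0$. Put $J=\E|\pi X(\delta)|^2$. We must show that $|\pi x|^2\le KJ$. All constants below are independent of $\delta$, $x$ and $u$. In finite dimensions, (S1) is equivalent to
\begin{equation}\label{S1q}
|\pi a(x',u')|\le K\big(|\pi x'|+\dist(z(x',u'),V^{(1)})\big)\qquad\text{for all }(x',u').
\end{equation}

{\bf Step 1. Short intervals.} Let $0<\delta\le1$ and put $\beta=\delta|\pi x|+\sqrt J$. By \eqref{mv} and Lemma \ref{gram},
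\begin{equation}\label{energy}
|\pi\mu(\delta)|^2+\sum_{j=0}^{2n}\int_0^\delta(\delta-s)^j\dist(z(s),V^{(j)})^2ds\le KJ .
\end{equation}
Since $\int_0^{\delta/2}(\delta-s)^{-1}ds=\log2$, the term $j=1$ and the Cauchy--Schwarz inequality give
\[
\int_0^{\delta/2}\dist(z(s),V^{(1)})\,ds\le K\sqrt J .
\]
By \eqref{S1q} and Gr\"onwall's inequality,
\begin{equation}\label{half}
|\pi\mu(t)-\pi x|\le K\beta,\qquad0\le t\le\delta/2 .
\end{equation}

Let $\ell$ belong to a fixed orthonormal basis of $V^\perp$, and take $(y,q)$ from Lemma \ref{adj}(i). Taylor's formula gives
\[
|\la q(r),z\ra|\le K\sum_{k=0}^nr^k\dist(z,V^{(2k)}),\qquad0\le r\le1 ,
\]
where the term $k=n$ equals $r^n|z|$ and covers the remainder. Insert this in \eqref{dual}, and use $t-s\le\delta-s$ and \eqref{energy}. We obtain
\begin{equation}\label{close}
|\la\ell,\mu(t)\ra-\la y(t),x\ra|\le K\sqrt J,\qquad0\le t\le\delta .
\end{equation}
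By \eqref{half} and \eqref{close}, the function $f(t)=\la y(t)-\ell,x\ra$ satisfies $|f|\le K\beta$ on $[0,\delta/2]$.

Now $f$ lies in a fixed finite-dimensional space of analytic functions. This space has a basis of the form $f_j(t)=t^{k_j}(1+O(t))$ with distinct $k_j$. As $\delta\to0$, the functions $\delta^{-k_j}f_j(\delta t)$ converge uniformly on $[0,1]$ to the monomials $t^{k_j}$, which are linearly independent on $[0,1/2]$. Hence, for all small $\delta$ and all $f$ in this space,
\[
\sup_{[0,\delta]}|f|\le K\sup_{[0,\delta/2]}|f| .
\]
In particular, $|f(\delta)|\le K\beta$. Combining this with \eqref{close} at $t=\delta$ and with \eqref{energy}, we find $|\la\ell,x\ra|\le K\beta$. Thus
\[
|\pi x|\le K\delta|\pi x|+K\sqrt J .
\]
This proves the claim for $\delta\le\delta_0$, for some $\delta_0>0$.

{\bf Step 2. Bounded intervals.} The control is deterministic, so Step 1 can be applied conditionally on consecutive intervals of length at most $\delta_0$. This gives
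\[
\E|\pi X(t)|^2\le KJ\qquad\text{for }\max\{0,\delta-2\}\le t\le\delta .
\]
The claim follows for $\delta\le2$. For $\delta>2$ we retain the bound
\begin{equation}\label{end}
|\pi\mu(\delta-2)|^2\le KJ .
\end{equation}

{\bf Step 3. Long intervals.} Let $\delta>2$. Since $\lambda(V)>0$, there is $P>0$ with $\cL P\ge0$. Hence $\E[\Phi(t)^\top\Phi(t)]\ge K^{-1}I$ for all $t\ge0$. As $\Pi(1)>0$,
\[
\Pi(r)=\E[\Phi(r-1)^\top\Pi(1)\Phi(r-1)]\ge K^{-1}I,\qquad r\ge1 .
\]
So \eqref{mv} gives $\int_0^{\delta-1}|z|^2dt\le KJ$. Lemma \ref{adj}(ii) and the identity \eqref{dual}, applied on $[t,t+1]$, give
\[
\dist(\mu(t),Z+V)^2\le K\int_t^{t+1}|z|^2ds,\qquad0\le t\le\delta-2 .
\]

Write $\R^n=Z'\oplus V\oplus E$, where $Z'$ is a complement of $Z\cap V$ in $Z$, and split $\mu=\xi+v+g$ accordingly. The last two estimates show that
\begin{equation}\label{small}
|g(0)|^2+\int_0^{\delta-2}\big(|g|^2+|z|^2\big)dt\le KJ .
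\end{equation}
With $F$ as in \eqref{friend},
\[
\dot\mu=a(\xi,F\xi)+a(v+g,u-F\xi),\qquad z(t)=z(v+g,u-F\xi).
\]
Take $Z'$-components, identify $Z'$ with $Z/(Z\cap V)$, and apply \eqref{S1q} to the second term. This yields
\[
\dot\xi=A_V\xi+\chi,\qquad|\chi|\le K(|g|+|z|).
\]
Consequently,
\[
\xi(0)=e^{-(\delta-2)A_V}\xi(\delta-2)-\int_0^{\delta-2}e^{-tA_V}\chi(t)\,dt .
\]
Since $\zeta(V)>0$, the matrices $e^{-tA_V}$ decay exponentially. Also $|\xi|\le K|\pi\mu|$. By \eqref{end} and \eqref{small}, $|\xi(0)|\le K\sqrt J$. Finally, $|\pi x|\le|\xi(0)|+|g(0)|\le K\sqrt J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ric}]
We argue backwards over the sampling intervals. Suppose that the optimal cost from $t_{k+1}$ on is given by $P(t_{k+1})\ge0$. Then $\Lambda\ge0$ on $[t_k,t_{k+1})$. Conditionally on $\cF_{t_k}$, the control on this interval is deterministic. By \eqref{var}, the conditional cost from $t_k$ on is
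\[
\int_{t_k}^{t_{k+1}}\big(\la Q\mu,\mu\ra+\la Ru,u\ra+\la\Lambda z(\mu,u),z(\mu,u)\ra\big)dt+\la P(t_{k+1})\mu(t_{k+1}),\mu(t_{k+1})\ra,
\]
where $\dot\mu=a(\mu,u)$ and $\mu(t_k)=X(t_k)$. This is a deterministic linear-quadratic problem whose running cost is at least $\la Ru,u\ra$. Its Riccati equation is the second line of \eqref{riccati}. That equation therefore has a unique solution $P\ge0$ on the whole interval, and the optimal control is $u=\Theta\mu$. This proves the first two assertions.

Let $\cP(G)$ denote $P(0)$ for $M=1$. The map $\cP$ is monotone and continuous on $\{G\ge0\}$. We have $\cP(0)>0$, because $Q>0$ and the minimum is attained. For a general $M$, $P(0)=\cP^M(G)$.

A stabilizing schedule is $\{0\}$-good. By \eqref{decay}, the increasing sequence $\cP^M(0)$ is bounded. Its limit $P_\infty>0$ satisfies $\cP(P_\infty)=P_\infty$. Consider the optimal one-period controller with terminal weight $P_\infty$. Its running cost is at least $\la\cP(0)x,x\ra$, so
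\[
\E\la P_\infty X(\tau),X(\tau)\ra\le\la(P_\infty-\cP(0))x,x\ra\le\theta_1\la P_\infty x,x\ra
\]
for some $\theta_1\in(0,1)$. Using this controller during $M$ periods shows that
\[
\cP^M(0)\le\cP^M(G)\le P_\infty+K\theta_1^MI .
\]
Hence $\cP^M(G)\to P_\infty$.

Algorithm \ref{alg} uses the optimal one-period controller with terminal weight $\cP^{M-1}(G)$. As $M\to\infty$, its gain converges uniformly on $[0,\tau)$ to the gain with terminal weight $P_\infty$. Therefore \eqref{contr} holds with any fixed $\theta\in(\theta_1,1)$ for all large $M$.
\end{proof}

\end{document}
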